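# Quadratic Programming over Linearly Ordered Rings: A Strict Hierarchy of Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function bounded from below on a non-empty polyhedron attains its minimum. This holds over every linearly ordered field and over the integers, but not over every linearly ordered ring. We ask whether, over a ring, attainment in some fixed number of variables forces attainment in all. For densely ordered rings one variable suffices. For discretely ordered rings no number does: for every $n$ we construct a ring over which all quadratic programs in $n$ variables have the attainment property, while a linear program in $n+1$ variables does not. Hence the rings satisfying Eaves' theorem are not finitely axiomatizable. The construction also gives a lower bound over the ordinary integers. Integer linear programs in $n+1$ variables cannot be solved with a bounded number of arithmetic operations and calls to an exact solver for indefinite integer quadratic programs in $n$ variables. In particular, no bounded number of extended gcd computations and binary form reductions can reduce all ternary forms. The obstruction is the simplicity of the Lie algebra $\mathfrak{sl}_{n+1}$.

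## 1 Introduction

The existence theory of quadratic programming (QP) goes back to Frank and Wolfe [12] and Eaves [10], who worked over the real numbers. Mixed-integer versions are studied in [7, 8]. Plutenko [18] recently proved Eaves' theorem over every linearly ordered field, by induction on the number of variables. He also observed that it fails over the ring $\mathbb Z[1/3]$, and suggested that the field structure is essential. Non-attainment likewise occurs in dyadic linear programming [1].

The ring $\mathbb Z$, however, satisfies the theorem, and so does every model of true arithmetic. It is therefore natural to ask whether an induction on dimension survives over rings. Is there an $n$ such that attainment in $n$ variables implies attainment in any number of variables? The value $n=2$ is a plausible candidate. It provides greatest common divisors and the reduction of plane lattices, and the classical algorithms for lattice reduction and integer programming [14] are assembled from such steps.

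Earlier negative results concern the passage from one variable to two. Shepherdson's ring [20] has division with remainder but lacks greatest common divisors. Over $\mathbb Z$, the gcd cannot be computed with boundedly many arithmetic operations and divisions with remainder [9, 16]. Related work in weak arithmetic treats Dirichlet's theorem for a single number [3] and hierarchies indexed by polynomial degree [17]. On the positive side, Eisenbrand and Rote [11] reduce a ternary form of encoding length $s$ with $O(\log s)$ binary reductions. We know of no earlier result that excludes a constant number of such reductions, or that separates any two higher dimensions.

**Our Contribution.** First, we separate all consecutive dimensions (Theorem 5.1). Even indefinite *quadratic* attainment in $n$ variables does not imply *linear* attainment in $n+1$ variables.

Second, we prove the corresponding lower bound over $\mathbb Z$ in the Blum–Shub–Smale (BSS) model [5] (Theorem 5.2). An algorithm that takes boundedly many steps, with an oracle for integer QP in $n$ variables, misses Minkowski's bound in dimension $n+1$ by a fixed power of the determinant on infinitely many inputs.

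Several ingredients are borrowed. Section 3 uses the shifted Popov form [4]; for lattices depending polynomially on a parameter, see also [6]. Section 4 uses size estimates in the manner of [7, 22], and compares a minimizer $x$ with the points $x\pm v$ as Lokshtanov [15] and Ari and Hildebrand [2] do. The last step of the lower bound follows the pattern of Singer's work [21] on differential equations that cannot be solved through equations of lower order. The main new step is to construct derivations that make such an argument apply to integer optimization.

## 2 Preliminaries

### 2.1 Linearly Ordered Rings

A *linearly ordered ring* is a subring $R$, containing $1$, of a linearly ordered field. It is *discrete* if $1$ is its least positive element. Vectors are rows, and $|x|$ is the maximum norm. A *program over $R$* is a problem

$$\text{minimize } f(x)=q(x)+c\cdot x+\gamma\quad\text{subject to } a_i\cdot x\le b_i\ \ (1\le i\le m),\quad x\in R^d,$$

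where $q$ is a quadratic form and all coefficients lie in $R$. We write $q(x,y)$ for the symmetric bilinear form with $q(x,x)=q(x)$, and similarly for other forms.

**Definition 2.1 (Attainment).** The ring $R$ satisfies $\mathrm{QP}_n$ if every feasible program over $R$ in at most $n$ variables, whose objective is bounded from below on the feasible set by an element of $R$, has a minimizer. The property $\mathrm{LP}_n$ is the same statement for $q=0$.

**Proposition 2.2 (Dichotomy).** *A ring satisfying $\mathrm{LP}_1$ is a field or is discrete.*

*Proof.* Let $a>0$ be a non-unit. The function $ax$ has no minimum on $R$, so it is unbounded in both directions. Thus there are a least $x_0$ with $ax_0\ge1$ and a greatest $x_1$ with $ax_1\le 1$. We have $x_1<x_0$ with no element in between, so $e=x_0-x_1$ is the least positive element. If $e<1$, then $0<e^2<e$, which is impossible. ∎

By [18], the question is thus one about discrete rings. Recall that over a Bézout domain every matrix can be triangularized by invertible row operations, or by invertible column operations. Also, every vector with coprime entries is a row of an invertible matrix. The next lemma is Hermite's classical argument.

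**Lemma 2.3 (Hermite's Inequality).** *Let $R$ be discrete and satisfy $\mathrm{LP}_r$, where $r\ge2$. Then $R$ is a Bézout domain. For every non-singular $d\times d$ matrix $B$ over its fraction field, with $d\le r$, there is $y\in R^d\setminus\{0\}$ such that*
$$|yB|^d\le 2^{d(d-1)/2}\,|\det B|.$$

*Proof.* For $b>0$, maximizing $x$ subject to $bx\le a$ gives division with remainder. By $\mathrm{LP}_2$, a non-zero ideal $aR+bR$ has a least positive element, which therefore generates it.

We prove the inequality by induction on $d$, the case $d=1$ being trivial. Scale $B$ to have entries in $R$. For each $j$ the program

$$\text{minimize } (yB)_j\quad\text{subject to } (yB)_j\ge1,\quad |(yB)_i|\le (yB)_j\ \ (i\ne j)\tag{2.1}$$

is feasible, as the adjugate of $B$ shows. The best of the $d$ minimizers gives a shortest non-zero vector $v=yB$. The entries of $y$ are coprime, so we may assume that $v$ is the first row of $B$.

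Let $v_j=|v|$, and project the other rows along $v$ onto $\{x_j=0\}$. The projected lattice has determinant $|\det B|/|v|$. By induction it contains $v'\ne0$ with
$$|v'|^{d-1}\le 2^{(d-1)(d-2)/2}\,|\det B|/|v|.$$
Lift $v'$ to a lattice vector $v'+\mu v$ with $|\mu|\le\frac12$. Minimality gives $|v|\le|v'|+|v|/2$, so $|v|\le 2|v'|$, and the inequality follows. ∎

### 2.2 Polynomials Inside a Model of Arithmetic

Fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$. We take two ultrapowers. The first supplies algebraically independent coefficients, and the second supplies polynomials of infinite degree.

Let $(L_0,M_0)$ be the ultrapower of the ordered field $\mathbb R$ with its subring $\mathbb Z$. Choose a positive infinite $\omega\in M_0$ and put

$$O_0=\{x\in L_0:|x|\le\omega^j\text{ for some }j\in\mathbb N\},\quad I_0=O_0\cap M_0,\quad k_0=\operatorname{Frac}I_0,\quad t=(\omega^\omega)!.$$

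The ring $O_0$ is convex and contains $k_0$. The ring $I_0$ is Bézout, since Bézout coefficients can be chosen no larger than the given numbers. It is uncountable, so $k_0$ has infinite transcendence degree over $\mathbb Q$.

The element $t$ exceeds all of $O_0$. Hence it is transcendental over $k_0$, and $g/t^{\deg g}$ is a unit of $O_0$ for every non-zero $g\in k_0(t)$. Every non-zero element of $I_0$ divides $t$, so $t\,k_0[t]\subseteq M_0$.

Now let
$$(L,M,O,k,A,K,T)\quad\text{be the ultrapower of}\quad\bigl(L_0,M_0,O_0,k_0,k_0[t],k_0(t),t^{\mathbb Z}\bigr).$$
By Łoś's theorem, $(L,M)$ is an elementary extension of $(\mathbb R,\mathbb Z)$. The degree extends to $K$, with values in the ultrapower of $\mathbb Z$. The polynomial part extends to a map $g\mapsto[g]$ from $K$ to $A$. We have

$$M\cap O\subseteq k\subseteq O,\qquad A=k+tA,\qquad tA\subseteq M,\qquad g-[g]\in O.\tag{2.2}$$

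For $a,b\ge0$ in $L$, write $a\preceq b$ if $a\in Ob$, and $a\asymp b$ if also $b\preceq a$. Thus $|g|\asymp t^{\deg g}$ for $g\in K^\times$. Numbers of variables and constraints are always ordinary natural numbers.

### 2.3 Closed Subfields

**Definition 2.4 (Closed Subfield).** Let $n\ge2$. A subfield $F\subseteq K$ is *$n$-closed* if it contains $k$ and $T$ and, for all $d\le n$,
$$G\in GL_d(F),\quad U\in GL_d(A),\quad UG\in GL_d(O)\quad\Longrightarrow\quad U\in GL_d(F).$$
Its *ring of integers* is the discrete ring $R=F\cap M$.

For $g\in F$, take $G=\begin{pmatrix}1&g\\0&1\end{pmatrix}$ and $U=\begin{pmatrix}1&-[g]\\0&1\end{pmatrix}$. This shows that $[g]\in F$. By (2.2), every $g\in F$ is then the sum of an element of $R\cap tA$ and an element of $O$. Since $M\cap O\subseteq k$, it follows that

$$M\cap(F+O)=R\subseteq A.\tag{2.3}$$

## 3 Diagonal Decomposition of Norms

A basis $u_1,\dots,u_d$ is *orthogonal* for an $L$-valued norm if
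$$\Bigl\|\sum z_ju_j\Bigr\|\asymp\max_j|z_j|\,\|u_j\|\qquad\text{for all }z\in L^d.$$

We shall use the following consequence of Cramer's rule. Given finitely many linear forms $\ell_\alpha$ spanning the dual of $L^d$, choose a set $J$ of $d$ of them whose determinant has the largest absolute value. Then

$$\max_\alpha|\ell_\alpha(y)|\le d\,\max_{\alpha\in J}|\ell_\alpha(y)|\qquad(y\in L^d).\tag{3.1}$$

**Lemma 3.1 (Weighted Popov Basis).** *Let $G\in GL_d(K)$, let $w_1,\dots,w_d\in L$ be positive, and put $\|y\|=\max_jw_j|(yG)_j|$. There are $U\in GL_d(A)\cap GL_d(M)$ and a diagonal matrix $\Delta$ with diagonal entries in $T$ such that $UG\Delta\in GL_d(O)$ and the rows of $U$ are orthogonal.*

*Proof.* The statement is first-order, so it suffices to prove it before the second ultrapower. After clearing denominators, $G$ has entries in $k_0[t]$.

Order the monomials $t^ae_j$ of $k_0[t]^d$ by the value of $w_jt^a$, breaking ties by $j$. This is a monomial order. The reduced Gröbner basis of the row module of $G$ forms a matrix $P=UG$ with $U\in GL_d(k_0[t])$. Its $i$-th row has leading term $t^{\delta_i}e_i$, and the off-diagonal entries of column $j$ have degree less than $\delta_j$. Hence $P\Delta\in GL_d(O_0)$ for $\Delta=\operatorname{diag}(t^{-\delta_j})$.

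Put $\rho_i=w_it^{\delta_i}$. The matrix $Y=(w_jP_{ij}/\rho_i)$ has entries in $O_0$ by the choice of the order, and $\det Y=\det(P\Delta)$. Thus $Y\in GL_d(O_0)$, and
$$\|zU\|=|(z_1\rho_1,\dots,z_d\rho_d)Y|\asymp\max_i|z_i|\rho_i.$$

It remains to make $U$ integral. Reorder the rows so that $\rho_1\le\dots\le\rho_d$. Since $I_0$ is Bézout, there is a lower triangular $W\in GL_d(k_0)$ with $WU(0)\in GL_d(I_0)$. The matrix $WU$ has entries in $I_0+tk_0[t]\subseteq M_0$ and constant determinant $\pm1$. Replacing $U$ by $WU$ multiplies $P\Delta$ on the left by $W$, and $Y$ by $(W_{ij}\rho_j/\rho_i)$. Both factors lie in $GL_d(O_0)$. ∎

The weights in the next lemma need not lie in $F$, and $q$ may be indefinite.

**Lemma 3.2 (Integral Diagonal Decomposition).** *Let $F$ be $n$-closed with ring of integers $R$, and let $d\le n$. Let $E$ be a positive definite form on $L^d$ that is a finite combination, with positive coefficients in $L$, of squares of linear forms over $F$. Let $q$ be a quadratic form over $F$, and let $\tau\in L$ satisfy $N:=E+\tau q\ge E/2$. Then the rows of some matrix in $GL_d(R)$ are orthogonal for $\sqrt N$.*

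*Proof.* We first show, by induction on dimension, that every subspace $V$ defined over $F$ has a basis in $F^d$ orthogonal for $\sqrt N$.

Apply (3.1) on $V$ to the weighted linear forms that define $E$. The basis $e_j\in F^d$ dual to the selected unweighted forms is orthogonal for $\sqrt E$.

**Case 1: $N(e_j)\le 8E(e_j)$ for all $j$.** The triangle inequality gives $N\preceq E$ on $V$. Hence $N\asymp E$ there, and the same basis works.

**Case 2: $N(e)>8E(e)$ for some $e=e_j$.** Then $q(e)\ne0$. The space $V'=\{y\in V:q(e,y)=0\}$ is a complement of $e$ defined over $F$. For $y\in V'$,
$$|N(e,y)|=|E(e,y)|\le\sqrt{E(e)E(y)}\le\tfrac12\sqrt{N(e)N(y)}.$$
Therefore $N(se+y)\asymp s^2N(e)+N(y)$, and we add $e$ to an orthogonal basis of $V'$.

For $V=L^d$, this shows that $\sqrt N$ is equivalent under $\asymp$ to a norm as in Lemma 3.1 with $G\in GL_d(F)$. Take $U$ and $\Delta$ from that lemma. Definition 2.4, applied to $G\Delta$, gives $U\in GL_d(F)\cap GL_d(M)=GL_d(R)$. ∎

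## 4 Existence of Minima

We now show that the ring of integers of an $n$-closed field satisfies $\mathrm{QP}_n$. The two lemmas below concern ordinary integer programs. For fixed $d$ and $m$ they are first-order statements, so they also hold in $(L,M)$.

**Lemma 4.1 (Size of Solutions).** *For all $d,m$ there is $\kappa\in\mathbb N$ with the following property. Consider a feasible program over $\mathbb Z$ with $d$ variables, $m$ constraints, and coefficients bounded in absolute value by $H\ge2$. Either it has a minimizer with $|x|\le H^\kappa$, or it is unbounded and has a feasible point with $|x|\le H^\kappa$ and $f(x)<-H$.*

*Proof.* Call a quantity *small* if it is bounded by a power of $H$ whose exponent depends only on $d,m$. The real polyhedron is the sum of a polytope with small vertices and a cone with small integer generators [19]. By Carathéodory's theorem, its integer points form a finite union of sets
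$$x_0+\mathbb Nv_1+\dots+\mathbb Nv_p,$$
with $p\le d$ and small integer vectors $x_0,v_i$. The assertion passes to finite unions. It thus suffices to treat $f$ with small coefficients on $\mathbb N^p$. We use induction on $p$, the case $p=0$ being trivial.

Let $\mu$ be the minimum of $q$ on the standard simplex. A minimizer of minimal support is the unique stationary point of $q$ on the affine hull of its face. By Cramer's rule it has a small denominator. Let $z\in\mathbb N^p\setminus\{0\}$ be a small multiple of it.

- If $\mu>0$, then $1/\mu$ is small, and so is every $y\in\mathbb N^p$ with $f(y)\le f(0)$.
- If $\mu<0$, or if $\mu=0$ and $c\cdot z<0$, then $f(sz)\to-\infty$, and $f(sz)<-H$ for a small $s$.
- Otherwise $\mu=0$ and $c\cdot z\ge0$. For $y\ge0$ and $\epsilon>0$ we have $q(z+\epsilon y)\ge0$. Hence $q(z,y)\ge0$ and $f(y+z)\ge f(y)$. We may therefore restrict to points with $y_i<z_i$ for some $i$. These form finitely many small translates of copies of $\mathbb N^{p-1}$. ∎

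**Lemma 4.2 (A Definite Form Attached to a Minimizer).** *Let $x^*$ be the unique minimizer of a program over $\mathbb Z$ whose vectors $a_i$ span $\mathbb R^d$. Put*
$$g=\nabla f(x^*),\qquad \sigma_i=b_i-a_i\cdot x^*+1,\qquad E(y)=\sum_i(a_i\cdot y/\sigma_i)^2.$$
*There is a real $\tau\ge0$ such that $N=E+\tau q$ has the following properties:*

1. *$N\ge E/2$;*
2. *$\tau|g\cdot y|\le\kappa_d\sqrt{N(y)}$ for all $y\in\mathbb R^d$, where $\kappa_d$ depends only on $d$;*
3. *every basis of $\mathbb Z^d$ contains a vector $u$ with $\sqrt{N(u)}\ge\eta:=1/(10d)$.*

*Proof.* If $v\in\mathbb Z^d\setminus\{0\}$ and $E(v)<1$, then $|a_i\cdot v|\le\sigma_i-1$ for all $i$. Both points $x^*\pm v$ are then feasible, and uniqueness gives
$$q(v)>|g\cdot v|,\qquad\text{in particular } q(v)\ge1.\tag{4.1}$$

The values $\tau\ge0$ satisfying property 1 form a closed interval $J$. For $\tau\in J$, let $\lambda(\tau)$ be the last successive minimum of $\mathbb Z^d$ for $\sqrt{E+\tau q}$. It is continuous in $\tau$. If $\lambda(0)\ge\eta$, take $\tau=0$. Otherwise we claim that $\lambda$ takes the value $\eta$.

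Suppose instead that $\lambda<\eta$ throughout $J$. For each $\tau\in J$, a shortest non-zero integer vector $v$ has $E(v)\le2\eta^2<1$, so $\tau\le N(v)<1$ by (4.1). Thus $J$ is bounded. Let $\tau$ be its right endpoint. Then $N-E/2$ is singular, and there is a real $y$ with $N(y)=\frac14$ and $E(y)=\frac12$.

Rounding $y$ along $d$ independent integer vectors of length less than $\eta$ gives $v\in\mathbb Z^d$ with $\sqrt{N(v-y)}\le\frac1{20}$. Hence $\sqrt{E(v-y)}\le\frac{\sqrt2}{20}$, and
$$\sqrt{N(v)}\le0.55,\qquad0.63<\sqrt{E(v)}<0.78.$$
So $v\ne0$, $E(v)<1$ and $q(v)<0$. This contradicts (4.1) and proves the claim.

Choose $\tau$ with $\lambda(\tau)=\eta$. Properties 1 and 3 hold. Let $v_1,\dots,v_d$ be independent integer vectors attaining the successive minima. By (4.1),
$$\tau|g\cdot v_j|\le\tau q(v_j)\le N(v_j)\le\sqrt{N(v_j)}.$$
By Minkowski's second theorem, $\prod_j\sqrt{N(v_j)}$ is at most $\kappa'_d$ times the $N$-volume of the parallelepiped spanned by the $v_j$. For $y=\sum y_jv_j$, Cramer's rule and Hadamard's inequality then give $|y_j|\sqrt{N(v_j)}\le\kappa_d'\sqrt{N(y)}$. Summing over $j$ proves property 2. ∎

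Every program over $\mathbb Z$, and hence every program over $M$, is *Infeasible*, *Unbounded* or *Optimal*. In the last case, its *canonical minimizer* is the lexicographically first among the minimizers of least Euclidean norm.

**Theorem 4.3 (Eaves' Theorem for Closed Subfields).** *Let $F$ be $n$-closed with ring of integers $R$. A program over $R$ in $d\le n$ variables has the same status over $R$ as over $M$. If it is Optimal, its canonical minimizer in $M^d$ lies in $R^d$. In particular, $R$ satisfies $\mathrm{QP}_n$.*

*Proof.* **Step 1: Unique minimizers.** Suppose that the $a_i$ span and that the minimizer $x^*\in M^d$ is unique. We show that $x^*\in R^d$ by induction on $d$, the case $d=0$ being trivial.

Take $\tau$ and $N$ from Lemma 4.2. By Lemma 3.2, after a change of variables in $GL_d(R)$, the standard basis $e_1,\dots,e_d$ is orthogonal for $\sqrt N$. Consider the affine functions
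$$\frac{b_i-a_i\cdot x}{\sigma_i}\quad(1\le i\le m),\qquad\frac{\tau\,\nabla f(x)\cdot e_j}{\sqrt{N(e_j)}}\quad(1\le j\le d).\tag{4.2}$$
Each is a multiple, by an element of $L$, of an affine function over $F$. Their values at $x^*$ lie in $O$, by the definition of $\sigma_i$ and by property 2.

Let $\|y\|$ be the largest absolute value of their linear parts at $y$. Then $E(y)\le m\|y\|^2$, and by orthogonality
$$|\tau q(y)|\le\sum_j|y_j|\,|\tau q(y,e_j)|\le\|y\|\sum_j|y_j|\sqrt{N(e_j)}\preceq\|y\|\sqrt{N(y)}.$$
Thus $N(y)\preceq\|y\|^2+\|y\|\sqrt{N(y)}$, which gives $\sqrt{N(y)}\preceq\|y\|$.

Select $d$ of the functions (4.2) whose linear parts satisfy (3.1). Their common zero $x^0$ lies in $F^d$, and
$$\sqrt{N(x^*-x^0)}\preceq\|x^*-x^0\|\preceq1.$$
By property 3, some $j$ has $\sqrt{N(e_j)}\ge\eta$. Orthogonality gives $x^*_j-x^0_j\in O$, so $x_j^*\in R$ by (2.3). Fixing this coordinate leaves a program over $R$ in $d-1$ variables that satisfies the same hypotheses.

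**Step 2: Programs in a box.** Suppose that the constraints include $|x|\le\beta$ with $1\le\beta\in R$, and that the program is feasible over $M$. Put $h=d(2\beta+1)^{d+2}$. The canonical minimizer is the unique minimizer of
$$h^2f(x)+h\sum_jx_j^2+\sum_j(2\beta+1)^{d-j}x_j.$$
By Step 1 it lies in $R^d$.

**Step 3: The general case.** Infeasibility over $M$ implies infeasibility over $R$. Otherwise, let $H\in R$, $H\ge2$, bound the coefficients. Add the constraint $|x|\le dH^\kappa$, with $\kappa$ from Lemma 4.1.

If the original program is Optimal over $M$, this box contains its canonical minimizer, and Step 2 applies. If it is Unbounded over $M$, Step 2 gives a feasible point in $R^d$ with $f<-H$. Since $H\in R$ can be arbitrarily large, the program is Unbounded over $R$. ∎

## 5 Separation of Consecutive Dimensions

### 5.1 Main Theorems and the BSS Model

**Theorem 5.1 (Strict Hierarchy).** *For every $n\ge1$ there is a discrete linearly ordered ring that satisfies $\mathrm{QP}_n$ but not $\mathrm{LP}_{n+1}$. Consequently, the class of rings satisfying $\mathrm{QP}_n$ for all $n$ is not finitely axiomatizable in first-order logic. The same holds for $\mathrm{LP}_n$.*

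An *$n$-oracle tree* is a finite computation tree over $\mathbb Z$ with the following instructions:

- load an integer constant, add, subtract or multiply;
- branch on a sign;
- submit a program in at most $n$ variables, with previously computed coefficients, and receive its status and, if it is Optimal, its canonical minimizer.

A BSS machine over $\mathbb Z$ with this oracle and a bounded number of steps unrolls into such a tree. For $n\ge2$, the oracle provides division with remainder, extended gcds, and shortest and closest vectors in lattices of rank $n$, each in boundedly many steps.

**Theorem 5.2 (Oracle Lower Bound).** *Let $n\ge2$ and $r=n+1$. Suppose that an $n$-oracle tree returns some $y\in\mathbb Z^r\setminus\{0\}$ for every non-singular $B\in\mathbb Z^{r\times r}$. Then there are $\varepsilon>0$ and inputs $B$ with arbitrarily large $|\det B|$ for which*
$$|yB|>|\det B|^{1/r+\varepsilon}.$$
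*In particular, no $n$-oracle tree solves all integer linear programs with $n+1$ variables and $2n+1$ constraints.*

### 5.2 Supporting Lemmas

Fix $n\ge2$ and $r=n+1$. For each $D\in\mathbb N$, choose matrices $Z_D$ of size $(r+1)\times r$ and $\Gamma_D$ of size $r\times r$ over $k_0[t]$. Their entries are to have degree $D$, with all coefficients jointly algebraically independent over $\mathbb Q$.

The leading coefficient matrix of $\Gamma_D$ is invertible. Moreover, $Z_D$ has a left inverse over $k_0[t]$. Indeed, rank-deficient $(r+1)\times r$ matrices have codimension two. The coefficient vectors for which the rank drops at some value of $t$ therefore lie in a proper subvariety defined over $\mathbb Q$. So the maximal minors of $Z_D$ are coprime.

Let $Z,\Gamma$ be the corresponding matrices over $A$, and write $D$ also for the class of the identity sequence. Then
$$t^{-D}\Gamma\in GL_r(O),\qquad Z\text{ has a left inverse over }A.\tag{5.1}$$
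The rows of $X=Z\Gamma$ generate the same $A$-module as the much shorter rows of $\Gamma$. We shall show that operations of rank $n$ cannot recover any short vector from $X$.

Call a degree *negligible* if it is at most $D/j$ for every ordinary integer $j\ge1$. Define
$$\tilde O=\{g\in K:\deg g\text{ is negligible}\},\qquad S=(A\cap\tilde O)\setminus\{0\},\qquad\tilde A=S^{-1}A,\qquad C=S^{-1}(A\cap\tilde O),$$
where $\deg0=-\infty$. Then $C$ is a field containing $k$. Both $\tilde A\supseteq A$ and $\tilde O\supseteq K\cap O$ are $C$-algebras, and
$$\tilde A\cap\tilde O=C.\tag{5.2}$$

**Lemma 5.3 (Derivations Fixing the Input).** *Let $C'\subseteq C$ be a countable subfield and let $\xi\in\mathbb Q^{r\times r}$. There is a derivation $\theta$ of $K$ that vanishes on $C'$ and $T$, maps each of $\tilde A$ and $\tilde O$ into itself, and satisfies*
$$\theta\Gamma=\xi\Gamma,\qquad\theta Z=-Z\xi.$$
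*In particular, $\theta X=0$.*

*Proof.* Enumerate $C'$ as $c_1,c_2,\dots$. Represent $c_j$ by a sequence of fractions $c_{j,D}$ whose numerators and denominators have degree $o(D)$ along $\mathcal U$.

Let $J_D$ be the largest $J\le D$ such that the numerators and denominators of $c_{1,D},\dots,c_{J,D}$ have at most $D/J$ coefficients in total. Every fixed $J$ qualifies for $\mathcal U$-almost all $D$, so $J_D\to\infty$ along $\mathcal U$. Let $\Sigma_D$ be the set of these coefficients for $J=J_D$, and put $s=|\Sigma_D|$. Then $s=o(D)$ along $\mathcal U$, and we may assume $2s\le D$.

Fix such a $D$ and one entry $\zeta=\sum x_it^i$ of $Z_D$ or $\Gamma_D$. Extend the coefficients of all the entries to a transcendence basis of $k_0$. The partial derivatives $\partial/\partial x_i$ extend to $k_0$, and then to $k_0(t)$ with $t$ constant. For $h=\sum h_it^i\in k_0[t]$ of degree at most $D$, put
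$$\delta_h=\sum_i h_i\,\partial/\partial x_i.$$
This derivation sends $\zeta$ to $h$ and annihilates the other entries. It preserves $k_0[t]$ and does not increase the degree of any rational function.

Suppose that $\deg h\le D-s$. The conditions $\delta_{ph}(\sigma)=0$ for $\sigma\in\Sigma_D$ are $s$ homogeneous $k_0$-linear equations on a polynomial $p$ of degree at most $s$. They have a solution $p\neq0$. The derivation $p^{-1}\delta_{ph}$ sends $\zeta$ to $h$, and it annihilates $\Sigma_D$ and the other entries.

An arbitrary $h$ of degree at most $D$ can be written as $h'+t^sh''$ with $\deg h',\deg h''\le D-s$. It is therefore reached by a combination of two such derivations.

Do this for every entry, taking for $h$ the corresponding entry of $\xi\Gamma_D$ or $-Z_D\xi$, and add the results. The number of terms is independent of $D$. In the ultrapower we obtain a finite sum $\theta=\sum g_\nu\delta_\nu$ with $g_\nu\in C$. Each $\delta_\nu$ preserves $A$, annihilates $T$ and does not increase degrees. Hence $\theta$ preserves $\tilde A$ and $\tilde O$. It annihilates each $c_j$, because $J_D\ge j$ for almost all $D$. ∎

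From now on, $F$ is the smallest $n$-closed subfield of $K$ containing $C$ and the entries of $X$, and $R=F\cap M$.

**Lemma 5.4 (Inaccessibility of Short Vectors).** *If $c\in C^r$ and $c\Gamma\in F^r$, then $c=0$.*

*Proof.* The field $F$ is the union of the fields obtained from $C(T,X)$ by finitely many adjunctions as in Definition 2.4. Hence there are a countable subfield $C'\subseteq C$ containing the entries of $c$, a finite set $T'\subseteq T$, and a tower
$$F_0=C'(T',X),\qquad F_i=F_{i-1}(U_i)\quad(1\le i\le\ell),$$
with $c\Gamma\in F_\ell^r$. Here, after padding with identity blocks,
$$G_i\in GL_n(F_{i-1}),\qquad U_i\in GL_n(A),\qquad H_i:=U_iG_i\in GL_n(O).$$
These properties persist when $C'$ is enlarged. Every derivation $\theta$ defined on $F_\ell$ satisfies
$$(\theta H_i)H_i^{-1}=(\theta U_i)U_i^{-1}+U_i(\theta G_i)H_i^{-1}.\tag{5.3}$$

**Step 1: A countable field.** Let $K'$ be the smallest subfield of $K$ that contains $F_\ell$ and the entries of $Z,\Gamma$, and is closed under $g\mapsto[g]$. It is countable. We may assume:

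> $(\ast)$ For all $g_1,\dots,g_p\in K'$ and each $V\in\{0,\tilde A,\tilde O\}$, the $C$-space $\{\alpha\in C^p:\sum\alpha_jg_j\in V\}$ has a basis in $(C')^p$.

To arrange this, adjoin to $C'$ the coordinates of bases of these countably many spaces. Recompute $K'$, repeat countably often, and take the union. Applying $(\ast)$ to pairs $(g,1)$ with $V=0$ shows that $K'\cap C=C'$.

Write $CK'$ for the $C$-linear span of $K'$. We have
$$\tilde A\cap(CK'+\tilde O)\subseteq CK'.\tag{5.4}$$
Indeed, if $a\in\tilde A$ and $a-\sum\alpha_jg_j\in\tilde O$, then $a-\sum\alpha_j[g_j]\in C$ by (5.2).

**Step 2: Derivations of $K'$.** Let $\theta$ be given by Lemma 5.3 for $C'$ and $\xi$. We claim that $\theta K'\subseteq CK'$.

The elements $g\in K'$ with $\theta g\in CK'$ form a subfield $K''$, which contains $C'$, $T'$ and the entries of $Z,\Gamma$. If $g\in K''$, then
$$\theta[g]=\theta g-\theta(g-[g])\in\tilde A\cap(CK'+\tilde O),$$
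so $[g]\in K''$ by (5.4). If $F_{i-1}\subseteq K''$, then (5.3) places the entries of $(\theta U_i)U_i^{-1}$ in $\tilde A\cap(CK'+\tilde O)$, so $F_i\subseteq K''$. Thus $K''=K'$.

Choose a $C'$-linear map $\pi:C\to C'$ with $\pi(1)=1$, and define
$$\Pi:CK'\to K',\qquad\sum\alpha_jg_j\mapsto\sum\pi(\alpha_j)g_j.$$
A subspace of $C^p$ with a basis in $(C')^p$ is stable under the coordinatewise action of $\pi$. By $(\ast)$, therefore, $\Pi$ is well defined and preserves membership in $\tilde A$ and in $\tilde O$. It is $K'$-linear and fixes $K'$. Hence $\Pi\theta$ is a derivation of $K'$ that vanishes on $F_0$, preserves $K'\cap\tilde A$ and $K'\cap\tilde O$, and sends $\Gamma$ to $\xi\Gamma$.

**Step 3: A chain of Lie algebras.** Let $\mathfrak g_i$ consist of the derivations $\theta$ of $K'$ that

- vanish on $F_i$,
- preserve $K'\cap\tilde A$ and $K'\cap\tilde O$, and
- satisfy $\theta\Gamma=-\varrho(\theta)\Gamma$ for some $\varrho(\theta)\in\mathfrak{gl}_r(C')$.

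These derivations annihilate $C'$. So $\mathfrak g_i$ is a Lie algebra over $C'$, and $\varrho$ is a homomorphism. By Step 2, $\varrho(\mathfrak g_0)=\mathfrak{gl}_r(C')$.

For $\theta\in\mathfrak g_{i-1}$, equation (5.3) becomes $(\theta U_i)U_i^{-1}=(\theta H_i)H_i^{-1}$. The entries of this matrix lie in $K'\cap\tilde A\cap\tilde O=C'$. Consequently,
$$\theta\mapsto-(\theta U_i)U_i^{-1}$$
is a homomorphism $\mathfrak g_{i-1}\to\mathfrak{gl}_n(C')$ with kernel $\mathfrak g_i$. Thus $\mathfrak g_i$ is an ideal of codimension at most $n^2$ in $\mathfrak g_{i-1}$.

Suppose that $\varrho(\mathfrak g_{i-1})\supseteq\mathfrak{sl}_r(C')$. Then $\varrho(\mathfrak g_i)\cap\mathfrak{sl}_r(C')$ is an ideal of $\mathfrak{sl}_r(C')$ of codimension at most $n^2<r^2-1$. Since $\mathfrak{sl}_r(C')$ is simple, this ideal is the whole algebra. By induction, $\varrho(\mathfrak g_\ell)\supseteq\mathfrak{sl}_r(C')$.

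Every element of $\mathfrak g_\ell$ annihilates both $c$ and $c\Gamma$. Hence $c\,\xi\,\Gamma=0$ for all $\xi\in\mathfrak{sl}_r(C')$, and so $c=0$. ∎

**Lemma 5.5 (A Lattice Without Short Vectors).** *There is $B\in R^{r\times r}$, with $|\det B|$ larger than every ordinary integer, such that every $y\in R^r\setminus\{0\}$ satisfies*
$$|yB|>|\det B|^{1/r+\varepsilon}$$
*for some ordinary rational $\varepsilon=\varepsilon(y)>0$.*

*Proof.* By (2.2), the matrix $tX$ has entries in $R$. By Theorem 4.3 and Lemma 2.3, $R$ is Bézout. So there is $V\in GL_{r+1}(R)$ such that the last row of $tVX$ vanishes. Let $B$ consist of the other rows.

By (2.3), $V\in GL_{r+1}(A)$. The last row of $VZ$ also vanishes, and by (5.1) its other rows form a matrix $Z'\in GL_r(A)$. Thus $B=tZ'\Gamma$ with $\det Z'\in k^\times$, and
$$|\det B|\asymp t^{r(D+1)}.$$

For $y\ne0$, put $c=t\,yZ'\in A^r\setminus\{0\}$. Then $c\Gamma=yB\in F^r$, so $c\notin C^r$ by Lemma 5.4. Some entry of $c$ therefore has degree $a>D/j$ for an ordinary integer $j\ge1$. By (5.1), $t^{D+a}\preceq|yB|$.

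For $\varepsilon=1/(2rj)$ we have $|\det B|^{1/r+\varepsilon}\asymp t^{(1+1/(2j))(D+1)}$. Since $D$ is infinite, this exponent is less than $D+a-1$. As $t$ exceeds all of $O$, the inequality follows. ∎

### 5.3 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* **Case 1: $n\ge2$.** The ring $R$ satisfies $\mathrm{QP}_n$ by Theorem 4.3. The matrix of Lemma 5.5 violates the inequality of Lemma 2.3, so $R$ does not satisfy $\mathrm{LP}_{n+1}$.

**Case 2: $n=1$.** A familiar variant of Shepherdson's ring suffices: take $\mathbb Z+u\mathbb R[u]$ with $u$ positive infinite. Polynomial division shows that every fraction has an integer part in this ring. Hence a feasible set in one variable is an interval whose finite endpoints lie in the ring. A quadratic bounded from below on it is constant, or is minimized at an endpoint or next to its vertex. On the other hand, the program
$$\text{minimize } ux-\sqrt2\,uy\quad\text{subject to } ux-\sqrt2\,uy\ge1$$
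has no minimizer, because $\mathbb Z+\sqrt2\,\mathbb Z$ is dense in $\mathbb R$.

**Axiomatizability.** Attainment in all dimensions is expressed by one first-order sentence for each pair $(d,m)$. If it were finitely axiomatizable, the compactness theorem would show that finitely many of these sentences imply the others. The rings just constructed exclude this, for both linear and quadratic objectives. ∎

*Proof of Theorem 5.2.* The behavior of the tree is first-order definable in $\mathbb Z$, so we may run it in $M$ on the matrix $B$ of Lemma 5.5. By Theorem 4.3, every computed value lies in $R$. The output is thus some $y\in R^r\setminus\{0\}$, and it satisfies the stated inequality for an ordinary rational $\varepsilon>0$.

Fix this $\varepsilon$. For each $h\in\mathbb N$, the existence of an input with $|\det B|>h$ whose output satisfies the inequality is a first-order statement. It holds in $(L,M)$, and hence in $(\mathbb R,\mathbb Z)$.

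Finally, each of the $r$ programs (2.1) in $r$ variables has $2n+1$ constraints. A tree that solved them would yield a tree that finds a shortest non-zero vector. By Minkowski's theorem, that vector satisfies $|yB|\le|\det B|^{1/r}$, a contradiction. ∎

## 6 Results and Discussion

Proposition 2.2 and Theorem 5.1 answer the question of the introduction. For a ring that is not discrete, $\mathrm{LP}_1$ forces it to be a field, and then [18] gives attainment in every dimension. For discrete rings, every additional variable imposes a new condition. The rings built for $n\ge2$ embed in $M$, so they satisfy every universal sentence true in $\mathbb Z$. This is why the separation carries over to algorithms on ordinary integers.

The dependence of $\varepsilon$ on the tree in Theorem 5.2 is necessary. This follows from the usual analysis of blockwise reduction [13], which we recall. After triangularizing $B$ by extended gcds, let $S_i$ be the logarithm of the volume of its first $i$ rows, minus $(i/r)\log|\det B|$. Then $S_0=S_r=0$ and $S_i\le\log|\det B|$. A plane reduction at position $i$ changes only $S_i$, and achieves
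$$S_i\le\tfrac12(S_{i-1}+S_{i+1})+O(1).$$
Repeated sweeps converge geometrically. For fixed $r$ and large determinants, $O(\log(1/\varepsilon))$ sweeps therefore reach $|\det B|^{1/r+\varepsilon}$. Thus every exponent above $1/r$ is reached by some $2$-oracle tree, whereas the exponent $1/r+o(1)$ is reached by no $(r-1)$-oracle tree.

Our results have two limits. Theorem 5.2 shows that the number of steps is unbounded, but it gives no explicit rate. In particular, we do not know whether the logarithmic number of binary reductions in [11] is optimal. We also do not know whether a discrete ring satisfying $\mathrm{LP}_n$ for all $n$ must satisfy $\mathrm{QP}_2$.

## 7 Conclusions

Over linearly ordered rings, Eaves' theorem splits into a strictly increasing sequence of conditions, one for each number of variables. Quadratic programs in $n$ variables are solved inside any $n$-closed field, and each adjunction used to build such a field is controlled by a subalgebra of $\mathfrak{gl}_n$. Finitely many adjunctions cannot remove the $\mathfrak{sl}_{n+1}$ symmetry of a generic lattice of rank $n+1$. This yields both the failure of finite axiomatizability and the oracle lower bound over $\mathbb Z$.
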